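\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Prp}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\Val}{\mathcal{U}}
\newcommand{\RM}{\mathscr{R}}
\newcommand{\GM}{\mathscr{G}}
\newcommand{\WM}{\mathscr{W}}
\newcommand{\cW}{\widehat{\WM}}
\newcommand{\typ}{{\bullet}}
\newcommand{\limp}{\rightarrow}
\newcommand{\sat}{\Vdash}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Lit}{\mathit{Lit}}
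\newcommand{\LM}{\mathrm{LM}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\SLM}{\mathrm{SLM}}
\newcommand{\Po}[1]{\textbf{P#1}}

\title{On the Cost of the Entailment Postulates\\ for Propositional Typicality Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An impossibility theorem of Booth, Casini, Meyer and Varzinczak leads to a choice between two postulates for entailment in Propositional Typicality Logic (PTL): Conditional Rationality, kept by LM-entailment, and Strict Entailment, kept by PT-entailment. We ask how much computational difficulty each choice forces, however the entailment is defined. We consider all \emph{regular} entailments: those that are cumulative, extend ranked entailment, respect rational closure, and obey two rules valid in every minimal-model semantics. Every regular entailment with Conditional Rationality is $\Delta^p_2$-hard under randomised reductions, and LM-entailment is $\Delta^p_2$-complete. Every regular entailment with Strict Entailment is $\Pi^p_2$-hard. PT-entailment and its variant PT$'$-entailment are harder than this bound requires, unless the polynomial hierarchy collapses: both are $\Pi^p_3$-complete. The bound is attained by a new entailment, which satisfies every postulate of Booth et al.\ that PT-entailment satisfies, draws strictly more conclusions, and is $\Pi^p_2$-complete.
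\end{abstract}

\section{Introduction}

Propositional Typicality Logic (PTL)~\cite{BMV12} has an operator $\typ$ for speaking about the most typical situations in which a sentence is true. It is interpreted in the ranked models of Lehmann and Magidor~\cite{LM92}, and their defeasible conditionals are the sentences $\typ\alpha\limp\beta$. For knowledge bases made of conditionals, the standard form of non-monotonic entailment is rational closure. Booth, Casini, Meyer and Varzinczak~\cite{BCMV19} proved that no extension of it to all of PTL keeps all its good properties. In the presence of their other postulates, one must give up either \emph{Conditional Rationality}, which asks that the entailed conditionals form a rational relation, or \emph{Strict Entailment}, which forbids defeasible reasoning to produce new propositional conclusions. They construct LM-entailment, which keeps the former, and PT- and PT$'$-entailment, which keep the latter.

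In this paper we ask what the choice costs. Knowing the complexity of the three constructions would not settle this, since a construction may be harder than it needs to be. The question concerns the postulates: \emph{how easy can an entailment for PTL be if it keeps Conditional Rationality, and how easy if it keeps Strict Entailment?}

We answer it for the entailments that we call \emph{regular}. These satisfy the basic postulates common to the three constructions, together with two rules, Loop and Cases, that hold whenever entailment is defined by minimising over a fixed order. No semantics is assumed, nor any symmetry between atoms, nor any connection between the behaviour on different vocabularies. Among regular entailments, Conditional Rationality costs exactly $\Delta^p_2$, with the lower bound holding under randomised reductions, and Strict Entailment costs exactly $\Pi^p_2$. For comparison, rational closure is complete for the subclass $\Theta^p_2$ of $\Delta^p_2$~\cite{EL00}.

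LM-entailment attains the first bound. PT- and PT$'$-entailment, on the other hand, turn out to be $\Pi^p_3$-complete. To attain the second bound we introduce \emph{strict LM-entailment} (SLM-entailment), which minimises in the manner of LM-entailment while protecting one valuation at a time from being declared impossible. It has an interest apart from its complexity. PT$'$-entailment was proposed in order to strengthen PT-entailment, and was set aside because a postulate is lost on the way. SLM-entailment strengthens PT-entailment and loses none.

Our results also settle a question left open in~\cite[Section~10]{BCMV19}: whether PTL entailment can be computed by classical entailment checks, as rational closure can. For LM-entailment, quadratically many checks suffice. For a regular entailment with Strict Entailment, no polynomial-time procedure using such checks exists unless the polynomial hierarchy collapses.

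Section~\ref{Prelim} fixes notation. Section~\ref{Problem} presents the postulates and states the main theorem. Section~\ref{Rational} treats Conditional Rationality and LM-entailment, Section~\ref{Strict} treats Strict Entailment and SLM-entailment, and Section~\ref{PTsec} treats PT- and PT$'$-entailment. In Section~\ref{Sense} we examine the role of the assumptions. Related work and open questions follow in Sections~\ref{Related} and~\ref{Conclusion}. Two technical lemmas are proved in the appendix.

\section{Logical preliminaries}\label{Prelim}

\subsection{Propositional Typicality Logic}

Let $\Prp$ be a finite set of at least two atoms, $\Val$ the set of its valuations, and $\Lang$ the propositional language over $\Prp$. The language $\Lang^\typ$ of PTL has in addition a unary operator $\typ$, which may be nested. A \emph{knowledge base} is a subset of $\Lang^\typ$.

\begin{definition}[Ranked interpretation]
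A \textbf{ranked interpretation} is a sequence $\RM=(L_0,\ldots,L_{h-1})$, $h\geq0$, of disjoint non-empty subsets of $\Val$, its layers. We put $L_i=\emptyset$ for $i\geq h$. The valuations in $\Val^\RM:=\bigcup_iL_i$ are \textbf{possible} in $\RM$. The rank $\RM(v)$ is $i$ if $v\in L_i$, and $\infty$ if $v$ is not possible.
\end{definition}

Sentences are evaluated at possible valuations. The Boolean connectives are classical, and $\typ\alpha$ is true at $v$ if $\alpha$ is true at $v$ and at no valuation of lower rank. We call $\RM$ a \emph{model} of $\alpha$, written $\RM\sat\alpha$, if $\alpha$ is true at every possible valuation. The set of models of $\KB$ is $\Mod(\KB)$, and knowledge bases with the same models are \emph{equivalent}. Since there are finitely many ranked interpretations, each knowledge base is equivalent to a finite one. The set $\Cn_0(\KB)$ of \emph{ranked consequences} of $\KB$ consists of the sentences holding in all its models.

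A \emph{conditional} is a sentence $\typ\alpha\limp\beta$ with $\alpha,\beta\in\Lang$. We count each $\alpha\in\Lang$ as a conditional, by identifying it with the equivalent $\typ\lnot\alpha\limp\bot$. For $\alpha\in\Lang$, let $\RM(\alpha)$ be the least rank of a valuation satisfying $\alpha$ (with $\min\emptyset=\infty$), and call $\alpha$ \emph{possible} if $\RM(\alpha)<\infty$. For $\alpha,\beta\in\Lang$ we abbreviate
\[
\alpha\sqsubset\beta\ :=\ \typ(\alpha\lor\beta)\limp\lnot\beta,
\qquad
\alpha\sqsubseteq\beta\ :=\ \typ\alpha\limp\typ(\alpha\lor\beta).
\]
The first of these is a conditional. Directly from the semantics,
\begin{align*}
\RM\sat\alpha\sqsubset\beta&\quad\text{iff}\quad \RM(\alpha)<\RM(\beta)\ \text{ or }\ \RM(\beta)=\infty,\\
\RM\sat\alpha\sqsubseteq\beta&\quad\text{iff}\quad \RM(\alpha)\leq\RM(\beta)\ \text{ or }\ \RM(\alpha)=\infty.
\end{align*}
A knowledge base is \emph{conditional} if it consists of conditionals, and \emph{simple} if it consists of conditionals and sentences $\alpha\sqsubseteq\beta$. Thus simple knowledge bases go beyond conditionals only by statements such as ``typical penguins are typical birds''. A sentence is in \emph{normal form} if it has the shape $\bigwedge_i\typ\theta_i\limp(\phi\lor\bigvee_j\typ\psi_j)$ with $\theta_i,\phi,\psi_j\in\Lang$, where the conjunction and the disjunction may be empty.

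\subsection{Three forms of entailment}

Let $\RM$ and $\RM'$ have layers $L_i$ and $L'_i$. Two partial orders are used in~\cite{BCMV19}:
\begin{itemize}
\item $\RM\trianglelefteq_\LM\RM'$ if $\RM=\RM'$, or $L_i\supseteq L'_i$ for the least $i$ with $L_i\neq L'_i$;
\item $\RM\trianglelefteq_\PT\RM'$ if $\RM(v)\leq\RM'(v)$ for all $v\in\Val$.
\end{itemize}
Their strict parts are $\triangleleft_\LM$ and $\triangleleft_\PT$. If $\RM\trianglelefteq_\PT\RM'$, then $\Val^\RM\supseteq\Val^{\RM'}$ and $\RM\trianglelefteq_\LM\RM'$ \cite[Section~6]{BCMV19}.

Every knowledge base has a $\trianglelefteq_\LM$-least model $\RM^*_\KB$, its \emph{LM-minimum} (see Proposition~\ref{LMupper}), and $\Cn_\LM(\KB)$ is the set of sentences holding in it. The set $\Cn_\PT(\KB)$ consists of the sentences holding in all \emph{PT-minimal}, that is, $\trianglelefteq_\PT$-minimal, models of $\KB$. For $\Cn_{\PT'}(\KB)$ one uses only those PT-minimal models whose set of possible valuations is $\subseteq$-maximal among PT-minimal models. Equivalently, this set is maximal among all models, because each model has a PT-minimal one below it.

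The \emph{rational closure} of a conditional knowledge base is the set of conditionals holding in its LM-minimum~\cite[Proposition~2.1]{BCMV19}. In particular, to determine it we need only exhibit a $\trianglelefteq_\PT$-least model.

\begin{remark}
In~\cite[Section~5]{BCMV19} the LM-minimum is built after a conversion to normal form. We shall work with nested sentences directly, because over a fixed vocabulary such a conversion need not exist. Let $u,v,w$ be distinct valuations and let $\overline w\in\Lang$ be true at $w$ only. The sentence $\overline w\limp\typ\lnot\typ\top$ holds in $(\{u,v\},\{w\})$ and in $(\{u\},\{v\})$, but not in $(\{u\},\{v\},\{w\})$. Without nesting, truth at a valuation depends only on that valuation and on the set of those below it, so a sentence holding in the first two interpretations holds in the third. The results quoted here from~\cite{BCMV19} are not affected: they use the conversion only for the existence of the LM-minimum, which we prove anew.
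\end{remark}

\subsection{Complexity classes}

The class $\Delta^p_2$ is polynomial time with an NP oracle, and $\Theta^p_2$ is its restriction to non-adaptive oracle calls. Deciding a quantified Boolean formula $\forall X\exists Y\varphi$ is $\Pi^p_2$-complete, and deciding $\forall X\exists Y\forall Z\varphi$ with $\varphi$ in disjunctive normal form is $\Pi^p_3$-complete~\cite{Wra76}. We take $X$, $Y$ and $Z$ to be non-empty. The following problem, \textsc{MaxOdd}, is $\Delta^p_2$-complete~\cite{Kre88}: given $\varphi(p_1,\ldots,p_n)$, decide whether $\varphi$ is satisfiable and its lexicographically greatest satisfying assignment makes $p_n$ true.

Reductions are deterministic, polynomial-time and many-one unless stated otherwise. A \emph{randomised} reduction may toss coins and, on each input, may err with probability at most $1/3$.

\section{The cost of a postulate}\label{Problem}

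An \emph{operator} $\Cn$ assigns a set $\Cn(\KB)\subseteq\Lang^\typ$ to every knowledge base $\KB$, for every vocabulary $\Prp$. Its \emph{entailment problem} is to decide, given $\Prp$, a finite $\KB$ and a \emph{query} $\alpha$, whether $\alpha\in\Cn(\KB)$. The complexity of an operator is that of this problem. We need the following postulates from~\cite{BCMV19}, whose numbering we keep. Each is required for all vocabularies and knowledge bases.

\begin{description}
\item[P1] $\KB\subseteq\Cn(\KB)$. \hfill(Inclusion)
\item[P2] $\KB\subseteq\KB'\subseteq\Cn(\KB)$ implies $\Cn(\KB')=\Cn(\KB)$. \hfill(Cumulativity)
\item[P3] $\Cn_0(\KB)\subseteq\Cn(\KB)$. \hfill(Ampliativeness)
\item[P5] Some ranked interpretation satisfies exactly the conditionals that belong to $\Cn(\KB)$. \hfill(Conditional Rationality)
\item[P7] If $\KB$ is conditional, the conditionals in $\Cn(\KB)$ form its rational closure. \hfill(Respects Rational Closure)
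\item[P8] $\Cn(\KB)\cap\Lang=\Cn_0(\KB)\cap\Lang$. \hfill(Strict Entailment)
\item[P10] $\Cn(\KB)$ and $\Cn_0(\KB)$ contain the same conditionals of the form $\typ\top\limp\alpha$. \hfill(Typical Entailment)
\end{description}

We have given \Po5 in the equivalent form called \textbf{P5}$'$ in~\cite{BCMV19}. Of the remaining postulates, \Po4 says that $\Cn$ is not monotonic, \Po6 is \Po5 with arbitrary sentences in place of conditionals, and \Po9 is \Po8 for conditional knowledge bases only.

\begin{observation}[Booth et al.~\cite{BCMV19}, Sections~4--7]\label{Known}\
\begin{enumerate}
\item No operator satisfies all of \Po1, \Po2, \Po3, \Po5, \Po8 and \Po{10}.
\item Of \Po1--\Po{10}, $\Cn_\LM$ violates only \Po8; $\Cn_\PT$ violates only \Po5 and \Po6; and $\Cn_{\PT'}$ violates only \Po5, \Po6 and \Po{10}.
\item Under \Po1--\Po3, each $\Cn(\KB)$ is closed under $\Cn_0$.
\end{enumerate}
\end{observation}

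Under \Po1--\Po3 we also have $\Cn(\KB)=\Cn(\Cn_0(\KB))$, so equivalent knowledge bases have the same consequences. We use this and Item~3 freely.

We add two postulates. The first is the rule Loop of Kraus, Lehmann and Magidor~\cite{KLM90}, applied to knowledge bases. The second is a weak form of their rule Or.

\begin{description}
\item[P11] If $\KB_{i+1}\subseteq\Cn(\KB_i)$ for $0\leq i<r$, and $\KB_r=\KB_0$, then all the sets $\Cn(\KB_i)$ are equal. \hfill(Loop)
\item[P12] If $\beta,\gamma\in\Lang$ and every model of $\KB$ is a model of $\beta$ or a model of $\gamma$, then $\Cn(\KB\cup\{\beta\})\cap\Cn(\KB\cup\{\gamma\})\subseteq\Cn(\KB)$. \hfill(Cases)
\end{description}

\begin{definition}[Regular operator]
An operator is \textbf{regular} if it satisfies \Po1, \Po2, \Po3, \Po7, \Po{11} and \Po{12}.
\end{definition}

The two additions come with any minimal-model semantics. Call an operator \emph{order-based} if for each vocabulary there is a finite partially ordered set of states, each labelled by a ranked interpretation, with the following property. Writing $S(\KB)$ for the set of states labelled by models of $\KB$, the set $\Cn(\KB)$ consists of the sentences holding in the labels of all minimal elements of $S(\KB)$. The next proposition is the usual soundness argument for preferential models~\cite{KLM90,Mak94}.

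\begin{proposition}\label{OrderBased}
Every order-based operator satisfies \Po1--\Po3, \Po{11} and \Po{12}. The operators $\Cn_\LM$, $\Cn_\PT$ and $\Cn_{\PT'}$ are regular.
\end{proposition}

\begin{proof}
\Po1 and \Po3 are clear. Under the hypothesis of \Po{11}, we have $\min S(\KB_i)\subseteq S(\KB_{i+1})$. So from any $s_0\in\min S(\KB_0)$ we can descend, $s_0\geq s_1\geq\cdots\geq s_r$, with $s_i\in\min S(\KB_i)$. Minimality of $s_0$ gives $s_r=s_0$, so all the $s_i$ are equal. Thus $\min S(\KB_0)\subseteq\min S(\KB_i)$, and by cyclic symmetry these sets coincide. \Po2 follows from \Po1 and the case $r=2$. For \Po{12}, a minimal element of $S(\KB)$ lies in $S(\KB\cup\{\beta\})$ or in $S(\KB\cup\{\gamma\})$, and is minimal there.

The three operators satisfy \Po7 and are order-based, with the ranked interpretations as states. For $\Cn_{\PT'}$, put $\RM$ strictly below $\RM'$ if $\Val^\RM\supsetneq\Val^{\RM'}$, or if $\Val^\RM=\Val^{\RM'}$ and $\RM\triangleleft_\PT\RM'$.
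\end{proof}

We can now state the main result. Its three parts are proved in the next three sections.

\begin{theorem}\label{Main}\
\begin{enumerate}
\item Every regular operator satisfying \Po5 is $\Delta^p_2$-hard under randomised reductions. One such operator, $\Cn_\LM$, is $\Delta^p_2$-complete.
\item Every regular operator satisfying \Po8 is $\Pi^p_2$-hard. One such operator, which satisfies \Po1--\Po4 and \Po7--\Po{12}, is $\Pi^p_2$-complete.
\item $\Cn_\PT$ and $\Cn_{\PT'}$ are $\Pi^p_3$-complete.
\end{enumerate}
\end{theorem}

\section{Conditional Rationality and LM-entailment}\label{Rational}

\subsection{Computing the LM-minimum}\label{Traces}

Fix a finite $\KB$ and a query $\alpha$. Let $\kappa:=\bigwedge\KB$, and let $\Theta$ be the set of all $\theta$ such that $\typ\theta$ is a subformula of $\kappa$ or of $\alpha$. For $H\subseteq\Theta$ and a subformula $\beta$ of $\kappa$ or $\alpha$, define $\beta^H\in\Lang$ by recursion. The translation fixes atoms and constants, commutes with the Boolean connectives, and has
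\[
(\typ\theta)^H:=\bot\ \text{ if }\theta\in H,\qquad(\typ\theta)^H:=\theta^H\ \text{ otherwise}.
\]
The \emph{trace} of $\RM$ is the sequence $H_0\subseteq H_1\subseteq\cdots$, where $H_i$ consists of the $\theta\in\Theta$ that are true in $\RM$ at some valuation of rank less than $i$. By induction on $\beta$,
\begin{equation}\label{Truth}
\beta\text{ is true in $\RM$ at }v\in L_i\quad\text{iff}\quad v\sat\beta^{H_i}.
\end{equation}
Hence $\RM$ is a model of $\KB$ exactly when, for every $i$, all valuations in $L_i$ satisfy $\kappa^{H_i}$. Moreover, the trace obeys
\begin{equation}\label{Step}
H_0=\emptyset,\qquad H_{i+1}=H_i\cup\{\theta\in\Theta\mid v\sat\theta^{H_i}\text{ for some }v\in L_i\}.
\end{equation}
This lets us carry out the layer-by-layer construction of~\cite[Section~5]{BCMV19} without listing any valuations.

\begin{proposition}\label{LMupper}
Every knowledge base has an LM-minimum. For finite $\KB$, whether $\alpha\in\Cn_\LM(\KB)$ can be decided in polynomial time with $O((|\Theta|+1)^2)$ classical entailment checks.
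\end{proposition}

\begin{proof}
We may assume that $\KB$ is finite. Starting with $H_0:=\emptyset$, define
\[
\lambda_i:=\kappa^{H_i}\land\bigwedge_{j<i}\lnot\kappa^{H_j},\qquad
H_{i+1}:=H_i\cup\{\theta\in\Theta\mid\lambda_i\land\theta^{H_i}\text{ is satisfiable}\}.
\]
Let $h$ be least such that $\lambda_h$ is unsatisfiable. If $H_{i+1}=H_i$, then $\lambda_{i+1}$ is unsatisfiable, so $h\leq|\Theta|+1$. For $i<h$, let $L_i$ be the set of valuations satisfying $\lambda_i$. By~\eqref{Step}, the interpretation $(L_0,\ldots,L_{h-1})$ has trace $H_0,H_1,\ldots$, and so it is a model of $\KB$.

Suppose another model has the same layers below some $i\leq h$. Then it has the same $H_i$, so every valuation in its layer $i$ satisfies $\lambda_i$. That layer is therefore included in $L_i$. It follows that we have constructed the LM-minimum. By~\eqref{Truth}, it is a model of $\alpha$ if and only if $\lambda_i$ classically entails $\alpha^{H_i}$ for each $i<h$.
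\end{proof}

\subsection{The lower bound}

Let $\varphi(p_1,\ldots,p_n)$ be an instance of \textsc{MaxOdd}. Define bits $b_1,\ldots,b_n$ by
\[
b_j=1\ \text{ iff }\ \varphi\land\beta_j\land p_j\text{ is satisfiable},\qquad\text{where }\beta_j:=\bigwedge\{p_i\mid i<j,\ b_i=1\}.
\]
These bits form the lexicographically greatest satisfying assignment, or are all $0$ if there is none. So $\varphi\in\textsc{MaxOdd}$ if and only if $b_n=1$.

The natural plan is to have a model compute the bits in stages, with a witness for $b_j=1$ possible at stage $j$. The difficulty is that a witness restricts the later stages. An arbitrary operator might prefer to leave it out, so as to make more valuations possible later, and we know nothing of its preferences. We therefore place the later stages in a randomly chosen one of $2^m$ regions, and let the witness unlock all the other regions. A wrong answer for one region is then dominated by the right answer for any other. Loop will imply that the operator can go wrong for at most one region.

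Fix $m\geq1$. The vocabulary consists of $p_1,\ldots,p_n$, \emph{clock} atoms $s_0,\ldots,s_{2n}$, \emph{level} atoms $d_1,\ldots,d_n$, and $nm$ further atoms. The values of the latter give each valuation an \emph{address} in $A:=(\{0,1\}^m)^n$. Let $\chi$ say that exactly one of the clock and level atoms is true, and that $d_j\limp(\varphi\land p_j)$ for each $j$. Given $\pi\in A$, let $a_j$ be the conjunction of literals saying that the address agrees with $\pi$ in its first $j$ coordinates, and put
\[
e_j:=d_j\land a_{j-1},\qquad f_j:=\Bigl(\bigvee_{i>j}d_i\Bigr)\land a_{j-1}\land\lnot a_j\qquad(1\leq j\leq n).
\]
The $e_j$-valuations are the witnesses of stage $j$, and the $f_j$-valuations are those they unlock. Each valuation satisfying $\chi$ satisfies exactly one of the sentences $s_k$, $e_j$, $f_j$. The simple knowledge base $\KB_\pi$, computable in polynomial time from $\varphi$ and $\pi$, consists of $\chi$ and
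\begin{align}
&s_k\sqsubset s_{k+1},\quad s_{2j-2}\sqsubset d_j&&(0\leq k<2n,\ 1\leq j\leq n),\label{Clock}\\
&e_j\sqsubset f_j&&(1\leq j\leq n),\label{Unlock}\\
&e_j\sqsubseteq s_{2j}&&(1\leq j\leq n),\label{Deadline}\\
&(e_i\land\lnot p_j)\sqsubseteq e_j&&(1\leq j<i\leq n).\label{Exclude}
\end{align}
For the analysis we also use the conditional knowledge base $\CB_\pi$ consisting of~\eqref{Clock} and
\[
\delta_\pi:=\chi\land\Bigl(\bigvee_ks_k\ \lor\bigvee_{j:\,b_j=1}\bigl((e_j\land\beta_j)\lor f_j\bigr)\Bigr).
\]

For $v\sat\chi$, let $\rho(v):=k$ if $v\sat s_k$, and $\rho(v):=2j-1$ if $v\sat d_j$. Every model $\RM$ of~\eqref{Clock} has $\RM(v)\geq\rho(v)$. Define $\GM_\pi(v):=\rho(v)$ if $v\sat\delta_\pi$, and $\GM_\pi(v):=\infty$ otherwise. The clock valuations occupy every rank from $0$ to $2n$, so $\GM_\pi$ is a ranked interpretation. It is the $\trianglelefteq_\PT$-least model of $\CB_\pi$, and so it determines the rational closure of $\CB_\pi$. Note that $e_j$ is possible in $\GM_\pi$ if and only if $b_j=1$.

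\begin{lemma}\label{Right}
Every sentence of $\KB_\pi$ is a ranked consequence of a conditional holding in $\GM_\pi$. In particular, $\GM_\pi$ is a model of $\KB_\pi$.
\end{lemma}

\begin{proof}
The conditionals $\chi$ and~\eqref{Clock} hold in $\GM_\pi$. So does~\eqref{Unlock}: if $f_j$ is possible, then $b_j=1$ and $\GM_\pi(e_j)=2j-1<\GM_\pi(f_j)$. Now consider~\eqref{Deadline} and~\eqref{Exclude} for a given $j$. If $b_j=0$, both follow from $\lnot e_j$. If $b_j=1$, they follow from $e_j\sqsubset s_{2j}$ and from $e_i\limp p_j$, respectively. In each case the conditional named holds in $\GM_\pi$.
\end{proof}

Say that a model $\RM$ of $\KB_\pi$ \emph{errs at $j$} if $j$ is the least index for which the equivalence ``$e_j$ is possible in $\RM$ iff $b_j=1$'' fails.

\begin{lemma}\label{Wrong}
Let $\RM$ be a model of $\KB_\pi$ that errs at $j$. Then:
\begin{enumerate}
\item $b_j=1$, and $e_j$ is not possible in $\RM$;
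\item $\RM$ is a model of $\CB_{\pi'}$ for every $\pi'\in A$ that first differs from $\pi$ at coordinate~$j$;
\item $\GM_\pi\triangleleft_\LM\RM$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $l<i$, then $e_l$ and $e_i\land\lnot p_l$ cannot both be possible, since \eqref{Deadline}, \eqref{Clock} and~\eqref{Exclude} would give
\[
\RM(e_l)\leq\RM(s_{2l})\leq\RM(s_{2i-2})<\RM(d_i)\leq\RM(e_i\land\lnot p_l)\leq\RM(e_l).
\]
As $e_l$ is possible for each $l<j$ with $b_l=1$, we obtain $\RM\sat e_i\limp\beta_i$ for all $i\leq j$. A possible $e_j$-valuation would thus satisfy $\varphi\land\beta_j\land p_j$, making $b_j=1$, and there would be no error at $j$. This proves Item~1.

Let $v$ be a possible valuation. There are three cases.
\begin{itemize}
\item[(a)] $v$ satisfies a clock atom. Then it satisfies $\delta_\pi$ and $\delta_{\pi'}$.
\item[(b)] $v\sat e_i\lor f_i$ for some $i\leq j$. By~\eqref{Unlock}, $e_i$ is possible. Hence $i<j$, $b_i=1$ and $v\sat(e_i\land\beta_i)\lor f_i$. This sentence depends only on the first $i$ coordinates of $\pi$, so again $v$ satisfies $\delta_\pi$ and $\delta_{\pi'}$.
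\item[(c)] $v\sat e_i\lor f_i$ for some $i>j$. Then $v$ satisfies a level atom of index greater than $j$, and its address agrees with $\pi$ in the first $j$ coordinates. So $v$ satisfies the sentence $f_j$ formed from $\pi'$. Since $b_j=1$, it satisfies $\delta_{\pi'}$.
\end{itemize}
Item~2 follows.

For Item~3, observe that $\GM_\pi$ has an $e_j$-valuation of rank $2j-1$ and $\RM$ has none. So their first difference is at a layer $k\leq2j-1$. If $\RM(v)=k$, then $\rho(v)\leq2j-1$, which excludes~(c). Hence $\GM_\pi(v)=\rho(v)\leq k$, with equality because the lower layers agree. Thus layer $k$ of $\GM_\pi$ includes that of $\RM$.
\end{proof}

By Lemma~\ref{Right} and Item~3, the LM-minimum of $\KB_\pi$ never errs. So for any $\pi$ we have $\lnot e_n\in\Cn_\LM(\KB_\pi)$ if and only if $\varphi\notin\textsc{MaxOdd}$. With Proposition~\ref{LMupper}, and since $\Delta^p_2$ is closed under complement, this shows that $\Cn_\LM$ is $\Delta^p_2$-complete. The next theorem completes the proof of the first part of Theorem~\ref{Main}.

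\begin{theorem}\label{RationalLower}
Let $\Cn$ satisfy \Po1--\Po3, \Po5, \Po7 and \Po{11}. For every $\varphi$, and for all but a fraction at most $n2^{-m}$ of the $\pi\in A$,
\[
\lnot e_n\in\Cn(\KB_\pi)\quad\text{iff}\quad\varphi\notin\textup{\textsc{MaxOdd}}.
\]
Hence $\Cn$ is $\Delta^p_2$-hard under randomised reductions, even for simple knowledge bases and propositional queries.
\end{theorem}

\begin{proof}
By \Po5, choose $\RM_\pi$ satisfying exactly the conditionals in $\Cn(\KB_\pi)$. We first show that $\RM_\pi$ is a model of $\KB_\pi$. It satisfies the conditionals in $\KB_\pi$ by \Po1. Suppose it violates a sentence $\alpha\sqsubseteq\beta$ of $\KB_\pi$, so that $\RM_\pi(\beta)<\RM_\pi(\alpha)<\infty$. Then $\Cn(\KB_\pi)$ contains both $\beta\sqsubset\alpha$ and $\alpha\sqsubseteq\beta$. These have $\lnot\alpha$ as a ranked consequence. So $\lnot\alpha\in\Cn(\KB_\pi)$ and $\RM_\pi(\alpha)=\infty$, a contradiction.

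Now suppose that $\pi$ and $\pi'$ first differ at coordinate $j$, and that $\RM_\pi$ and $\RM_{\pi'}$ both err at $j$. By Lemma~\ref{Right} with \Po7, and by Item~2 of Lemma~\ref{Wrong},
\begin{align*}
\KB_\pi&\subseteq\Cn(\CB_\pi),&\CB_{\pi'}&\subseteq\Cn(\KB_\pi),\\
\KB_{\pi'}&\subseteq\Cn(\CB_{\pi'}),&\CB_\pi&\subseteq\Cn(\KB_{\pi'}).
\end{align*}
Loop gives $\Cn(\KB_\pi)=\Cn(\CB_\pi)$. But by Item~1 of Lemma~\ref{Wrong}, the first set contains $\lnot e_j$ and $b_j=1$. The latter means that $e_j$ is possible in $\GM_\pi$, so by \Po7 the second set does not contain $\lnot e_j$. This is a contradiction.

Therefore, among the $\pi$ for which $\RM_\pi$ errs at $j$, coordinate $j$ is determined by the preceding coordinates. Such $\pi$ make up a fraction at most $2^{-m}$ of $A$. Summing over $j$, the fraction for which $\RM_\pi$ errs at all is at most $n2^{-m}$. For every other $\pi$, we have $\lnot e_n\in\Cn(\KB_\pi)$ if and only if $b_n=0$. The reduction takes $m$ with $2^m\geq3n$ and chooses $\pi$ uniformly.
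\end{proof}

\section{Strict Entailment and SLM-entailment}\label{Strict}

\subsection{The lower bound}

Write $\Lit(X)$ for the set of literals over $X$ and $\bar\ell$ for the complement of a literal $\ell$. We identify an assignment to $X$ with the set of literals it makes true, and with their conjunction.

The idea of the next proof is that Strict Entailment supplies a universal quantifier. We set up exponentially many situations that exclude one another, none of which the operator may rule out. Within each of them the knowledge base is equivalent to a conditional one, and rational closure supplies an existential quantifier.

\begin{theorem}\label{StrictLower}
Every operator satisfying \Po1--\Po3, \Po7, \Po8 and \Po{12} is $\Pi^p_2$-hard, even for simple knowledge bases and conditional queries.
\end{theorem}

\begin{proof}
Let $\Psi=\forall X\exists Y\varphi$. The vocabulary consists of $X\cup Y$ and new atoms $s$, $g$, $t$ and $c_\ell$ for $\ell\in\Lit(X)$. Let $\chi$ say that exactly one new atom is true and that $g\limp\varphi$. Let $\KB$ consist of $\chi$ and, for all $p\in X$ and $\ell\in\Lit(X)$,
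\begin{align}
&(c_p\lor c_{\lnot p})\sqsubset s,\qquad s\sqsubset t,\qquad c_\ell\sqsubset((g\lor t)\land\ell),\label{Needs}\\
&c_\ell\sqsubseteq s,\qquad(t\land\ell)\sqsubseteq c_{\bar\ell}.\label{Commit}
\end{align}
The query is the conditional $q:=g\sqsubset t$. We show that $q\in\Cn(\KB)$ if and only if $\Psi$ is true. For an assignment $x$ to $X$, put $\gamma_x:=\bigwedge_{\ell\in x}\lnot c_{\bar\ell}$, and let $\CB_x$ be the conditional knowledge base consisting of $\chi$, $\gamma_x$ and~\eqref{Needs}. We need three facts.

\smallskip\noindent
(a) \emph{If $t\land x$ is possible in a model $\RM$ of $\KB$, then $\RM\sat\gamma_x$.} Otherwise $c_{\bar\ell}$ is possible for some $\ell\in x$, and
\[
\RM(c_{\bar\ell})\leq\RM(s)<\RM(t)\leq\RM(t\land\ell)\leq\RM(c_{\bar\ell}).
\]

\noindent
(b) \emph{Every model of $\CB_x$ satisfies $(g\lor t)\limp x$, and $\CB_x$ is equivalent to $\KB\cup\{\gamma_x\}$.} Let $\RM$ be a model of $\CB_x$ and let $\ell\in x$. Since $c_{\bar\ell}$ is impossible, so is $(g\lor t)\land\bar\ell$, by~\eqref{Needs}. This gives the first claim. It also gives $c_{\bar\ell}\sqsubseteq s$, $(t\land\bar\ell)\sqsubseteq c_\ell$ and $(t\land\ell)\sqsubseteq c_{\bar\ell}$, in each of which one side is impossible. Finally, $\RM(c_\ell)=\RM(c_\ell\lor c_{\bar\ell})\leq\RM(s)$. So $\RM$ satisfies all of~\eqref{Commit}, which proves the second claim.

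\smallskip\noindent
(c) \emph{$\CB_x$ has a $\trianglelefteq_\PT$-least model $\GM_x$. In it, $t\land x$ is possible, and $q$ holds if and only if $\varphi\land x$ is satisfiable.} Among the valuations satisfying $\chi$, give rank $0$ to those satisfying some $c_\ell$ with $\ell\in x$, rank $1$ to those satisfying $s\lor(g\land x)$, and rank $2$ to those satisfying $t\land x$. Make all others impossible. This is a model of $\CB_x$. By~(b), no model of $\CB_x$ has further possible valuations, and by~\eqref{Needs} none has lower ranks. It satisfies $q$ exactly when $g$ is possible, that is, when $\varphi\land x$ is satisfiable.

\smallskip
Suppose that $\Psi$ is false, and choose $x$ with $\varphi\land x$ unsatisfiable. If $t\land x$ is possible in a model of $\KB$, then $g$ is impossible there by (a) and~(b), so $q$ fails. Hence $\lnot(t\land x)\in\Cn_0(\KB\cup\{q\})$. If $q$ were in $\Cn(\KB)$, so would be $\lnot(t\land x)$, and \Po8 would put it in $\Cn_0(\KB)$. But $\GM_x$ is a model of $\KB$ in which $t\land x$ is possible. Thus $q\notin\Cn(\KB)$.

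Suppose that $\Psi$ is true. For a consistent set $D\subseteq\Lit(X)$, let $\KB_D:=\KB\cup\{t\limp\ell\mid\ell\in D\}$. We prove $q\in\Cn(\KB_D)$ by downward induction on $|D|$.

First let $D=x$ be a full assignment. By~(a), each model of $\KB_x$ is a model of $\lnot t$ or of $\gamma_x$. We have $q\in\Cn(\KB_x\cup\{\lnot t\})$ by \Po3. By~(b), $\KB_x\cup\{\gamma_x\}$ is equivalent to $\CB_x$, so $q\in\Cn(\KB_x\cup\{\gamma_x\})$ by~(c) and \Po7. Now \Po{12} gives $q\in\Cn(\KB_x)$.

Next let $p\in X$ be left open by $D$. By (a) and~(b), in any model of $\KB$ all possible $t$-valuations agree on $X$. So each model of $\KB_D$ is a model of $t\limp p$ or of $t\limp\lnot p$, and \Po{12} with the induction hypothesis gives $q\in\Cn(\KB_D)$. The case $D=\emptyset$ finishes the proof.
\end{proof}

\subsection{SLM-entailment}

LM-entailment violates \Po8 because filling the low layers can leave some valuation with no place higher up. A direct remedy is to ask, for each valuation separately, which models are best among those that have a place for it.

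\begin{definition}[SLM-entailment]
For $v\in\Val$, let $\Mod_v(\KB)$ be the set of models of $\KB$ in which $v$ is possible. A model is \textbf{SLM-minimal} if it is $\trianglelefteq_\LM$-minimal in $\Mod_v(\KB)$ for some $v$. We let $\Cn_\SLM(\KB)$ be the set of sentences holding in all SLM-minimal models of $\KB$.
\end{definition}

\begin{proposition}\label{SLMprops}
$\Cn_\SLM$ satisfies \Po1--\Po4 and \Po7--\Po{12}. For every $\KB$,
\[
\Cn_\PT(\KB)\subseteq\Cn_\SLM(\KB)\subseteq\Cn_\LM(\KB),
\]
and the second inclusion is an equality if and only if $\Cn_\LM(\KB)\cap\Lang=\Cn_0(\KB)\cap\Lang$.
\end{proposition}

\begin{proof}
If $\RM\in\Mod_v(\KB)$ and $\RM'\triangleleft_\PT\RM$ is a model of $\KB$, then $\RM'\in\Mod_v(\KB)$ and $\RM'\triangleleft_\LM\RM$. So every SLM-minimal model is PT-minimal. The LM-minimum is SLM-minimal unless it has no possible valuation, in which case it satisfies every sentence. The two inclusions follow. They yield \Po7 and \Po{10}, which both outer operators satisfy, and \Po7 implies \Po4.

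The operator is order-based. Take as states the pairs $(\RM,v)$ with $v\in\Val^\RM$, labelled by $\RM$, and put $(\RM,v)$ below $(\RM',v')$ if $v=v'$ and $\RM\trianglelefteq_\LM\RM'$. Proposition~\ref{OrderBased} now gives \Po1--\Po3, \Po{11} and \Po{12}. A valuation possible in some model is possible in an SLM-minimal one, which gives \Po8 and \Po9.

The last condition is necessary for equality, by \Po8. Conversely, if it holds, then every valuation possible in some model is possible in $\RM^*_\KB$. So $\RM^*_\KB$ is the least element of each non-empty $\Mod_v(\KB)$, and there is no other SLM-minimal model.
\end{proof}

Thus SLM-entailment departs from LM-entailment on precisely those knowledge bases on which the latter violates Strict Entailment. By Observation~\ref{Known}, it cannot satisfy \Po5 or \Po6. It is strictly stronger than PT-entailment, as we now see.

\begin{example}
Let $\Prp=\{\mathsf p,\mathsf f\}$ and $\KB=\{\typ\top\limp\lnot\mathsf p,\ (\typ\mathsf p\land\mathsf f)\limp\typ\mathsf f\}$: typical things are not penguins, and a typical penguin that flies is a typical flier. Here are its LM-minimum and another of its models.
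\begin{center}
$\RM^*_\KB$:\ \begin{tabular}{|c|c|}\hline
2&$\{\mathsf p,\mathsf f\}$\\\hline
1&$\{\mathsf p,\lnot\mathsf f\}$\\\hline
0&$\{\lnot\mathsf p,\lnot\mathsf f\}$, $\{\lnot\mathsf p,\mathsf f\}$\\\hline
\end{tabular}
\quad
$\RM$:\ \begin{tabular}{|c|c|}\hline
1&$\{\lnot\mathsf p,\mathsf f\}$, $\{\mathsf p,\lnot\mathsf f\}$, $\{\mathsf p,\mathsf f\}$\\\hline
0&$\{\lnot\mathsf p,\lnot\mathsf f\}$\\\hline
\end{tabular}
\end{center}
All valuations are possible in $\RM^*_\KB$, so it is the only SLM-minimal model, and $\typ\mathsf p\limp\lnot\mathsf f$ is SLM-entailed. The model $\RM$ is PT-minimal: the first sentence allows only $\{\lnot\mathsf p,\mathsf f\}$ to be lowered, and lowering it violates the second. All valuations are possible in $\RM$ too. So $\typ\mathsf p\limp\lnot\mathsf f$ is neither PT-entailed nor PT$'$-entailed.
\end{example}

\subsection{The upper bound}

We return to the notation of Section~\ref{Traces}. Minimal models can have exponentially many possible valuations, so we need short descriptions of them.

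\begin{definition}[Small model and completion]
A model $\WM$ of $\KB$ is \textbf{small} if $|\Val^\WM|\leq|\Theta|+1$. Let $\WM$ be small, with $h$ layers and trace $H_0,H_1,\ldots$, and put
\[
\tau_i:=\kappa^{H_i}\land\bigwedge_{\theta\in\Theta\setminus H_{i+1}}\lnot\theta^{H_i}\qquad(i<h).
\]
The \textbf{completion} $\cW$ gives each $v\in\Val^\WM$ its rank in $\WM$. It gives any other $v$ the least rank $i<h$ with $v\sat\tau_i$, or $\infty$ if there is none.
\end{definition}

Small models can be recognised in polynomial time, and $\cW(v)$ can be computed in polynomial time from $\WM$ and $v$.

\begin{lemma}\label{Completion}
The completion of a small model is a model of $\KB$ with the same trace. Every PT-minimal model of $\KB$ is the completion of a small model.
\end{lemma}

\begin{proof}See Appendix~\ref{AppCompletion}.\end{proof}

The next lemma is what makes SLM-entailment cheap. To compare two completions in the LM-order, it is enough to inspect the valuations of the two small models.

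\begin{lemma}\label{Compare}
Given small models $\WM$ and $\WM'$, one can decide in polynomial time whether $\cW'\triangleleft_\LM\cW$.
\end{lemma}

\begin{proof}See Appendix~\ref{AppCompare}.\end{proof}

\begin{theorem}\label{SLMcomplete}
$\Cn_\SLM$ is $\Pi^p_2$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{StrictLower} and Proposition~\ref{SLMprops}. For membership, we claim that $\alpha\notin\Cn_\SLM(\KB)$ if and only if there are a small model $\WM$ and valuations $u,v$ possible in $\cW$ such that
\begin{enumerate}
\item $\alpha$ is false at $u$ in $\cW$, and
\item no small model $\WM'$ has $\cW'(v)<\infty$ and $\cW'\triangleleft_\LM\cW$.
\end{enumerate}
Each SLM-minimal model is PT-minimal, and hence a completion. This gives one direction. For the other, if $\cW$ is not minimal in $\Mod_v(\KB)$, then some minimal element of that set lies strictly below it. That element is a completion, contrary to Item~2.

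Item~1 is decidable in polynomial time by~\eqref{Truth}, since $\cW$ has the trace of $\WM$. Item~2 is in coNP by Lemma~\ref{Compare}. So non-entailment is in $\Sigma^p_2$.
\end{proof}

This completes the proof of the second part of Theorem~\ref{Main}.

\section{PT-entailment and PT$'$-entailment}\label{PTsec}

Strict Entailment asks that each valuation which can be possible remain possible in some selected model. PT- and PT$'$-entailment do more: valuations which can be possible \emph{together} remain possible together. We show that this feature alone puts a selection of PT-minimal models at the third level.

\begin{theorem}\label{JointLower}
Suppose that each $\Cn(\KB)$ is the set of sentences holding throughout some set $\sigma(\KB)$ of PT-minimal models of $\KB$. Suppose also that for each $\RM\in\Mod(\KB)$ there is an $\RM'\in\sigma(\KB)$ with $\Val^\RM\subseteq\Val^{\RM'}$. Then $\Cn$ is $\Pi^p_3$-hard, even for knowledge bases in normal form and conditional queries.
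\end{theorem}

\begin{proof}
Let $\Psi=\forall X\exists Y\forall Z\varphi$, where $\varphi=\bigvee_j(\zeta_j\land\bigwedge_{\ell\in D_j}\bar\ell)$, each $\zeta_j$ is a conjunction of literals over $Z$, and $D_j\subseteq\Lit(X\cup Y)$. The vocabulary consists of $Z$ and atoms $c_\ell$ for $\ell\in\Lit(X\cup Y)$. Put $c_D:=\bigvee_{\ell\in D}c_\ell$ and $c:=c_{\Lit(X\cup Y)}$.

Let $\chi$ say that at most one $c_\ell$ is true and that, if one is, all atoms of $Z$ are false. We identify the valuations satisfying $\chi\land c$ with the literals over $X\cup Y$, and those satisfying $\chi\land\lnot c$ with the assignments to $Z$. The set of the latter is denoted by $V_Z$. Write
\[
N(D,\zeta):=\typ((\lnot c\land\zeta)\lor c_D),\qquad N(D):=N(D,\top).
\]
Let $\KB$ consist of $\chi$ and
\begin{align}
&\typ\top\limp c,\qquad\lnot c\lor\typ\top,\qquad c\lor\typ\lnot c,\label{TwoLayers}\\
&c\lor N(\{p\})\lor N(\{\lnot p\})&&(p\in X\cup Y),\label{Consistent}\\
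&N(\{p,\lnot p\})\limp c&&(p\in X),\label{AllX}\\
&N(\{p,\lnot p\})\limp(c\lor N(\Lit(Y)))&&(p\in Y),\label{AllY}\\
&c\lor N(\Lit(Y))\lor\textstyle\bigvee_jN(D_j,\zeta_j).\label{Matrix}
\end{align}

Given $\chi$, the sentences~\eqref{TwoLayers} say that there are at most two layers, that $L_0$ consists of literals, and that $L_1\subseteq V_Z$. The remaining sentences are true throughout $L_0$. At $z\in L_1$, the sentence $N(D,\zeta)$ is true exactly when $z\sat\zeta$ and $D\cap L_0=\emptyset$. So if $L_1\neq\emptyset$, then \eqref{Consistent}--\eqref{AllY} say that $L_0$ is consistent, decides all of $X$, and decides all or none of $Y$. If it decides all of $Y$, then~\eqref{Matrix} says that $\varphi$ is true under $L_0\cup z$ for each $z\in L_1$. Hence the two-layer models of $\KB$ are exactly the following, where $x$ and $y$ are assignments to $X$ and $Y$, and $\emptyset\neq V\subseteq V_Z$:
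\begin{itemize}
\item[(a)] all interpretations $(x,V)$;
\item[(b)] those $(x\cup y,V)$ for which $\varphi(x,y,z)$ is true for every $z\in V$.
\end{itemize}
The query is $q:=c_{\Lit(Y)}\sqsubset\lnot c$. The models of $\KB$ violating $q$ are those of type~(a).

If $\Psi$ is true, then for each $x$ there is a $y$ such that $(x\cup y,V_Z)$ is a model. This model is strictly PT-below every $(x,V)$. So no model of type~(a) is PT-minimal, and $q\in\Cn(\KB)$.

If $\Psi$ is false, choose $x$ for which there is no such $y$. Then $(x,V_Z)$ is the only model in which all members of $x\cup V_Z$ are possible. It must belong to $\sigma(\KB)$, and so $q\notin\Cn(\KB)$.
\end{proof}

\begin{theorem}\label{PTcomplete}
$\Cn_\PT$ and $\Cn_{\PT'}$ are $\Pi^p_3$-complete.
\end{theorem}

\begin{proof}
Both satisfy the hypotheses of Theorem~\ref{JointLower}. For membership, Lemma~\ref{Completion} shows that $\alpha\notin\Cn_\PT(\KB)$ if and only if there is a small model $\WM$ such that $\alpha$ is false at some valuation possible in $\cW$, and no small model $\WM'$ has $\cW'\triangleleft_\PT\cW$. For $\Cn_{\PT'}$ we require in addition that no small model $\WM'$ has $\Val^{\cW'}\supsetneq\Val^{\cW}$. Ranks in completions are computable in polynomial time, so each of these comparisons takes two calls to an NP oracle. Non-entailment is therefore in $\Sigma^p_3$.
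\end{proof}

This completes the proof of Theorem~\ref{Main}.

\section{Making sense of the lower bounds}\label{Sense}

The four regular operators compare as follows.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Entailment&Postulates violated&Complete for\\\hline
LM&\Po8&$\Delta^p_2$\\
SLM&\Po5, \Po6&$\Pi^p_2$\\
PT&\Po5, \Po6&$\Pi^p_3$\\
PT$'$&\Po5, \Po6, \Po{10}&$\Pi^p_3$\\\hline
\end{tabular}
\end{center}

Theorem~\ref{StrictLower} can be read as a second impossibility result for PTL. Unless the polynomial hierarchy collapses to $\Delta^p_2$, no operator satisfying \Po1--\Po3 combines \Po7, \Po8 and \Po{12} with a polynomial-time procedure based on classical entailment checks. Any two of these three postulates are compatible with such a procedure.

\begin{proposition}
For any two of \Po7, \Po8 and \Po{12}, some operator in $\Delta^p_2$ satisfies them together with \Po1--\Po3.
\end{proposition}

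\begin{proof}
For \Po7 and \Po{12}, take $\Cn_\LM$.

For \Po8 and \Po{12}, take $\Cn_0$, which is order-based with the discrete order. It is in coNP. Indeed, suppose $\alpha$ is false at a valuation $v$ of rank $i$ in a model of $\KB$. Keep $v$ and, for each $\theta\in H_i$, one valuation of least rank at which $\theta$ is true. Delete all other valuations and the layers that become empty. By~\eqref{Step} and induction on rank, each remaining valuation is evaluated in~\eqref{Truth} with the same subset of $\Theta$ as before. So a small model violates $\alpha$.

For \Po7 and \Po8, call $\KB$ \emph{tame} if every valuation possible in some model of $\KB$ is possible in $\RM^*_\KB$. Let $\Cn(\KB)$ be $\Cn_\LM(\KB)$ if $\KB$ is tame, and $\Cn_0(\KB)$ otherwise. Then \Po1, \Po3 and \Po8 are clear. Conditional knowledge bases are tame because $\Cn_\LM$ satisfies \Po9, so \Po7 holds. For \Po2, let $\KB\subseteq\KB'\subseteq\Cn(\KB)$. If $\KB$ is tame, then $\KB'$ has the same LM-minimum and no new models, so it is tame too. Otherwise $\KB'$ is equivalent to $\KB$. Finally, with the $\lambda_i$ of Proposition~\ref{LMupper}, tameness amounts to $\bigvee_{i<h}\lambda_i\in\Cn_0(\KB)$. So the operator is in $\Delta^p_2$.
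\end{proof}

The last operator lies between $\Cn_0$ and $\Cn_\LM$, so it satisfies \Po{10} as well. Thus the postulates of~\cite{BCMV19} that PT-entailment satisfies do not by themselves rule out a $\Delta^p_2$ procedure, and an addition such as Cases is needed. The example also shows what Cases excludes: an operator that abandons defeasible reasoning altogether as soon as two alternatives compete, even for conclusions it would draw under each of them.

\section{Related work}\label{Related}

The closest work is that of Booth et al.~\cite{BCMV19}, which extends~\cite{BCMV15}. The postulates \Po1--\Po{10}, the two orders and the three original entailments are taken from there; the PT-order derives from the semantics of rational closure given by Giordano et al.~\cite{GGOP15}. The complexity bound proved in~\cite{BCMV19} is that the LM-minimum can be built in exponential time. Green~\cite{Gre18} describes an implementation of LM-entailment in terms of classical entailment checks, and Howe-Ely~\cite{How18} implements PT-entailment by searching through ranked interpretations. We know of no earlier completeness result for any of the three. Paterson-Jones et al.~\cite{PCM20} carry these forms of entailment over to Boolean combinations of conditionals.

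For conditional knowledge bases, Eiter and Lukasiewicz~\cite{EL00} classify many individual formalisms. In their classification the counterpart of rational closure is $\Theta^p_2$-complete, lexicographic entailment is $\Delta^p_2$-complete, and Geffner's conditional entailment is $\Pi^p_2$-complete. Leisegang et al.~\cite{LMR26} show that rational and lexicographic closure keep their complexity when standpoint modalities are added. Theorems~\ref{RationalLower} and~\ref{StrictLower} indicate that typicality in consequents is a more expensive addition to rational closure. The use of polynomially many witnesses in a ranked structure is standard in conditional logic~\cite{LM92,FH94}, and $\Pi^p_2$-completeness is familiar from propositional circumscription~\cite{EG93}. Here, however, the objects being minimised are exponentially large. This is why the complexity depends on whether witnesses suffice to compare them.

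Lower bounds drawn from postulates have a precedent in belief revision, where the basic postulates already make inference both NP-hard and coNP-hard; see Nebel~\cite{Neb96}. Those bounds come from inputs on which the postulates prescribe classical behaviour. The corresponding argument for PTL applies \Po7 to conditional knowledge bases and gives $\Theta^p_2$-hardness. To go further, we had to control an unknown operator on knowledge bases that are not conditional.

\section{Conclusion}\label{Conclusion}

We have determined what the two sides of the impossibility theorem for PTL cost, for regular entailments. Conditional Rationality costs $\Delta^p_2$, up to randomised reductions, and LM-entailment is optimal. Strict Entailment costs $\Pi^p_2$, and SLM-entailment is optimal, whereas PT- and PT$'$-entailment are $\Pi^p_3$-complete. Since SLM-entailment is also stronger than PT-entailment and satisfies the same postulates among \Po1--\Po{12}, it is a natural candidate for those who prefer Strict Entailment.

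We do not know whether randomisation, or Loop, can be removed from Theorem~\ref{RationalLower}. It would also be of interest to find postulates that characterise SLM-entailment.

\appendix
\section{Proofs of Lemmas~\ref{Completion} and~\ref{Compare}}

\subsection{Proof of Lemma~\ref{Completion}}\label{AppCompletion}

Let $\WM$ be a small model with trace $H_0,H_1,\ldots$. Each layer of $\cW$ includes the corresponding layer of $\WM$, and no layers are added, so $\cW$ is a ranked interpretation. Suppose that the two traces agree at $i$. Each valuation added to layer $i$ satisfies $\tau_i$. So it satisfies $\kappa^{H_i}$, and it satisfies no $\theta^{H_i}$ with $\theta\notin H_{i+1}$. By~\eqref{Step}, the traces agree at $i+1$. Hence they agree everywhere, and $\cW$ is a model of $\KB$ by~\eqref{Truth}.

Now let $\RM=(L_0,\ldots,L_{h-1})$ be PT-minimal, with trace $H_0,H_1,\ldots$. Suppose that $H_{i+1}=H_i$ for some $i<h-1$, and merge $L_i$ with $L_{i+1}$. By~\eqref{Step}, the new trace is $H_0,\ldots,H_i,H_{i+2},\ldots$, so every valuation is evaluated in~\eqref{Truth} with the same set as before. The result is a model strictly PT-below $\RM$, which is impossible. Thus $H_i\subsetneq H_{i+1}$ for all $i<h-1$.

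For each $i<h$ and each $\theta\in H_{i+1}\setminus H_i$, choose a valuation in $L_i$ satisfying $\theta^{H_i}$. If $h>0$ and nothing has been chosen in $L_{h-1}$, choose one of its members as well. At most $|\Theta|+1$ valuations are chosen, and they meet every layer. With their ranks from $\RM$, they form a ranked interpretation $\WM$. By~\eqref{Step}, it has the trace of $\RM$, so it is a small model. Every member of $L_i$ satisfies $\tau_i$, and hence $\cW\trianglelefteq_\PT\RM$. Since $\cW$ is a model and $\RM$ is PT-minimal, $\cW=\RM$.\qed

\subsection{Proof of Lemma~\ref{Compare}}\label{AppCompare}

Let $L_i$ be the layers of $\cW$, and let $H_i$ and $\tau_i$ be the sets and sentences associated with $\WM$. Primed symbols refer to $\WM'$. Put $E:=\Val^\WM\cup\Val^{\WM'}$. We claim:
\begin{quote}
If $L_j=L'_j$ for all $j<i$, and $L_i\cap E\subseteq L'_i$, then $L_i\subseteq L'_i$.
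\end{quote}
We may assume $L_i\neq\emptyset$. Layer $i$ of $\WM$ is then a non-empty subset of $L_i\cap E$, and hence of $L'_i$. In particular, $\tau'_i$ is defined. Recall that each small model has the same trace as its completion. Since the lower layers agree, $H_i=H'_i$. Applying~\eqref{Step} to $\WM$ and to $\cW'$ gives $H_{i+1}\subseteq H'_{i+1}$. Therefore $\tau_i$ classically entails $\tau'_i$.

Let $v\in L_i\setminus E$. Then $v\sat\tau_i$, so $v\sat\tau'_i$, and so $\cW'(v)\leq i$. As $v\notin L_j=L'_j$ for $j<i$, we get $v\in L'_i$. This proves the claim. By symmetry, it also holds with $\WM$ and $\WM'$ exchanged.

Now compute the ranks in $\cW$ and in $\cW'$ of the at most $2|\Theta|+2$ members of $E$. If they all agree, then $\cW=\cW'$, by the claim and induction on $i$. Otherwise let $i$ be least with $L_i\cap E\neq L'_i\cap E$. By the same induction, $i$ is the first layer at which the completions differ. By the claim, $\cW'\triangleleft_\LM\cW$ if and only if $L_i\cap E\subseteq L'_i\cap E$.\qed

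\end{document}
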